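# Short proofs of corrected disturbance scaling bounds for bidirectional vehicle platoons

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the theorem of Herman, Knorn and Ahlén on disturbance scaling in a string of $N$ vehicles. That theorem asserts a quadratic energy bound for symmetric coupling, a linear bound for asymmetric velocity coupling, and an exponential bound when the position coupling is asymmetric too. The last two assertions are shown to be false in their stated generality. The first assertion and corrected forms of the other two are proved using only summation by parts and the Cauchy–Schwarz inequality. The standing assumptions are the original ones: uniformly bounded positive parameters and, under asymmetry, non-increasing velocity gains. The linear bound is obtained when the products of mass and position gain have uniformly bounded variation and the initial energy is allowed a factor 2. Neither qualification can be omitted. For asymmetric position coupling, the exact range of asymmetries in which the asserted bound holds for all admissible strings is determined.

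## 1 Introduction

A controller that works for a few vehicles may perform poorly in a long platoon, because disturbances are amplified along the string [11]. It is therefore important to know how error bounds depend on the number of vehicles $N$.

Symmetric bidirectional strings behave like chains of springs and dampers, and passivity gives bounds on their errors [8, 9]. Equal asymmetry in position and velocity leads to exponential amplification [6]. Asymmetry in velocity alone is more favourable. Hao and Barooah [4] derived a stability margin of order $1/N$ from a continuum approximation, and the transients were described in [1, 7] under unproved hypotheses.

Herman, Knorn and Ahlén [5] collected the three situations in one theorem for heterogeneous strings. Their argument rests on singular value estimates for the damping matrix. We know of no other proof and of no earlier correction.

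The present paper works directly with the scalar equations of motion. The energy functions come from [5], and the passage from dissipation to a disturbance bound is the one used in [5, 8, 9]. For linear scaling we adapt the classical multiplier $x\,u_x$ for the wave equation [10]. The closest precedent is the work of Tébou and Zuazua [12] on the discretised wave equation with numerical viscosity and boundary damping. Bounded variation is a familiar hypothesis for one-dimensional waves, see [3]. One of our counterexamples adapts the trapped waves of Castro and Zuazua [2], which go back to ideas of Colombini and Spagnolo.

### 1.1 Problem formulation

The reference vehicle moves with constant velocity $v_0$. Let $y_i=v_i-v_0$ be the velocity error of vehicle $i$ and $\Delta_i$ its spacing error. Put $y_0=0$ and $w_i=y_{i-1}-y_i$. The model of [5] is, for $i=1,\dots,N$,

$$
\begin{aligned}
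\dot\Delta_i&=w_i,\\
m_i\dot y_i&=(1+h_p)r_iw_i-(1-h_p)r_{i+1}w_{i+1}\\
&\quad+(1+h_\Delta)a_i\Delta_i-(1-h_\Delta)a_{i+1}\Delta_{i+1}+d_i .
\end{aligned}\tag{1}
$$

All quantities with index $N+1$ are zero. Here $m_i$ is a mass, $r_i$ and $a_i$ are gains, and $d_i$ is a disturbance. The asymmetries satisfy $h_p\ge0$ and $0\le h_\Delta<1$. With $\rho=\sqrt{(1-h_\Delta)/(1+h_\Delta)}$, the Hamiltonians are

$$
H=\frac12\sum_i\big(m_iy_i^2+a_i\Delta_i^2\big),\qquad
H_\Delta=\frac12\sum_i\rho^{2i-2}\big(m_iy_i^2+(1+h_\Delta)a_i\Delta_i^2\big).
$$

They coincide when $h_\Delta=0$.

We keep the abbreviations of [5], in which S and A stand for symmetric and asymmetric, and P and V for position and velocity. Under Assumptions 1 and 2 below, [5, Theorem 13] makes three claims, with constants independent of $N$:

- **(C1)** SPSV, $h_\Delta=h_p=0$: $\;H(t)\le H(0)+N^2\|d\|_2^2/c_1$.
- **(C2)** SPAV, $h_\Delta=0<h_p$: $\;H(t)\le H(0)+N\|d\|_2^2/c_2$.
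- **(C3)** APAV, $0<h_\Delta\le h_p$, $h_\Delta<1$: $\;H_\Delta(t)\le H_\Delta(0)+c^N\|d\|_2^2/c_3$, with $c>1$.

Statements and numbers cited from [5] refer to its arXiv version.

### 1.2 Contributions

The theorem cannot be proved as printed, because (C2) and (C3) have counterexamples. Under the same standing assumptions, the following is established instead.

1. Claim (C1) holds in full, with $c_1=4\underline r$. See Section 3.
2. For SPAV, $\sqrt{H(t)}\le\sqrt{H(0)}+\sqrt{CN}\,\|d\|_2$ if the sequence $m_ia_i$ has uniformly bounded total variation, as it does for identical vehicles. For such strings started at equilibrium, this is exactly (C2). See Section 3.1.
3. Claim (C3) holds, even with $N^2$ in place of $c^N$, if $h_\Delta\le 2h_p/(1+h_p^2)$. This covers every case of (C3) with $h_p\le1$. See Section 4.
4. None of these qualifications can be omitted. Claim (C2) fails for identical vehicles with general initial states, and for some bounded mass sequences started at equilibrium. Claim (C3) fails for every pair of asymmetries outside the above range. See Section 5.

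**Notation:** $|\cdot|$ is the Euclidean norm and $\|d\|_2^2=\int_0^\infty|d|^2\,\mathrm dt$. Sums run over $1\le i\le N$ unless indicated otherwise. The constant $C>0$ may change from line to line. It depends only on $h_p$ and the bounds in Assumption 1.

## 2 Mathematical preliminaries

The two assumptions of [5] are in force throughout.

**Assumption 1.** The parameters satisfy $m_i\in[\underline m,\overline m]$, $r_i\in[\underline r,\overline r]$ and $a_i\in[\underline a,\overline a]$, with positive finite bounds independent of $N$.

**Assumption 2.** If $h_p>0$, then $r_1\ge r_2\ge\dots\ge r_N$.

One energy balance serves all three cases. Define

$$
z_i=\rho^{i-1}y_i,\qquad \kappa=\frac{1-h_ph_\Delta}{\sqrt{1-h_\Delta^2}} .
$$

**Lemma 3.** *Along solutions of (1), $\dot H_\Delta=-D+\sum_i\rho^{i-1}z_id_i$, where*

$$
D=\sum_i r_i\big(z_{i-1}^2-2\kappa z_{i-1}z_i+z_i^2\big)+h_p\sum_i(r_i-r_{i+1})z_i^2 .\tag{2}
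$$

**Proof.** Differentiate $H_\Delta$ and insert (1). Since $1-h_\Delta=\rho^2(1+h_\Delta)$, the coefficient of $a_i\Delta_i$ is $\rho^{2i-2}(1+h_\Delta)(y_i-y_{i-1}+w_i)=0$. The coefficient of $-r_i$ is

$$
w_i\big[(1-h_p)\rho^{2i-4}y_{i-1}-(1+h_p)\rho^{2i-2}y_i\big]
=(1-h_p)z_{i-1}^2-2\kappa z_{i-1}z_i+(1+h_p)z_i^2,
$$

because $(1-h_p)/\rho+(1+h_p)\rho=2\kappa$. Summing the terms $h_pr_i(z_i^2-z_{i-1}^2)$ by parts gives (2). ∎

Squaring shows that $|\kappa|\le1$ is equivalent to

$$
h_\Delta\le\frac{2h_p}{1+h_p^2}.\tag{3}
$$

**Lemma 4.** *Suppose that (3) holds, and let*

$$
\lambda=\underline r\Big(\frac{|\kappa|}{N^2}+1-|\kappa|\Big)+h_p\min_{i\le N}(r_i-r_{i+1})\;\ge\;\frac{\underline r}{N^2}.
$$

*Then $D\ge\lambda|z|^2$ and $H_\Delta(t)\le H_\Delta(0)+\|d\|_2^2/(4\lambda)$.*

**Proof.** If $x_0=0$, the Cauchy–Schwarz inequality gives $x_k^2\le N\sum_i(x_i-x_{i-1})^2$ for every $k\le N$. Hence

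$$
|x|^2\le N^2\sum_i(x_i-x_{i-1})^2.\tag{4}
$$

Moreover,

$$
z_{i-1}^2-2\kappa z_{i-1}z_i+z_i^2\ge|\kappa|\big(|z_i|-|z_{i-1}|\big)^2+(1-|\kappa|)z_i^2 .
$$

Inserting this in (2) and using (4) with $x_i=|z_i|$ yields $D\ge\lambda|z|^2$. As $\rho\le1$, it follows that $\dot H_\Delta\le-\lambda|z|^2+|z||d|\le|d|^2/(4\lambda)$. Integration completes the proof. ∎

## 3 Symmetric position coupling

In this section $h_\Delta=0$. Then $\rho=\kappa=1$, $z=y$, and (3) holds. The following is therefore a special case of Lemma 4.

**Theorem 5 (SPSV, SPAV).** *Let $h_\Delta=0$.*

*(i) For every $h_p\ge0$, $\;H(t)\le H(0)+\dfrac{N^2}{4\underline r}\|d\|_2^2$.*

*(ii) If $h_p>0$ and $r_i-r_{i+1}\ge\varepsilon/N$ for some $\varepsilon>0$ and all $i\le N$, then $H(t)\le H(0)+\dfrac{N}{4\varepsilon h_p}\|d\|_2^2$.*

Part (i) contains (C1). Part (ii) gives (C2) unchanged for graded gains such as $r_i=2-i/N$.

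### 3.1 Linear scaling without graded gains

In general, (2) gives

$$
D\ge\underline r\big(|w|^2+h_py_N^2\big).\tag{5}
$$

Velocity asymmetry thus acts as a damper between the last vehicle and the reference. To use this damper, we must show that energy travels to the end of the string. Variations in $\mu_i=m_ia_i$ can obstruct this, and they are measured by

$$
P_i=\prod_{k=1}^{i-1}\max\Big\{1,\frac{\mu_k}{\mu_{k+1}}\Big\},\qquad P=P_N.
$$

**Theorem 6 (SPAV).** *Let $h_\Delta=0<h_p$. Then, for all initial states and all $t\ge0$,*

$$
\sqrt{H(t)}\le\sqrt{H(0)}+\sqrt{CPN}\,\|d\|_2 .
$$

**Proof.** The function $\sqrt H$ is a norm on the state space, and it does not increase when $d=0$. By superposition, it suffices to treat $H(0)=0$.

Put $f_i=a_i\Delta_i$, $b_i=(1-h_p)r_{i+1}w_{i+1}$ and

$$
g_i=2m_iy_if_i-(1+h_p)r_ia_i\Delta_i^2+(1-h_p)r_{i+1}a_{i+1}\Delta_{i+1}^2 .
$$

By (1),

$$
\begin{aligned}
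\dot g_i&=2\mu_iy_iw_i+2(f_i-b_i)(f_i-f_{i+1})+2f_id_i\\
&=\mu_i(y_{i-1}^2-y_i^2)+(f_i^2-f_{i+1}^2)+(f_i-f_{i+1}-b_i)^2-\mu_iw_i^2-b_i^2+2f_id_i .
\end{aligned}\tag{6}
$$

Let $q_i=iP_i$, $q_0=0$ and $Q=q_N=PN$. Both $P_i\ge1$ and $P_i\mu_i$ are non-decreasing, so

$$
q_i-q_{i-1}\ge1\quad(i\le N),\qquad q_{i+1}\mu_{i+1}-q_i\mu_i\ge\mu_i\quad(i<N).
$$

Set $G=\sum_iq_ig_i$, so that $|G|\le CQH$. Multiply (6) by $q_i$, discard $(f_i-f_{i+1}-b_i)^2$, and sum the first two terms by parts. With (5), this gives

$$
\begin{aligned}
\dot G&\ge\sum_i(\mu_iy_i^2+f_i^2)-(Q+1)\mu_Ny_N^2-Q\sum_i\big(\mu_iw_i^2+b_i^2+2|f_id_i|\big)\\
&\ge2\underline aH-CQ\big(D+\sqrt H\,|d|\big).
\end{aligned}\tag{7}
$$

Write $J=\int_0^tH$. Lemma 3 and the Cauchy–Schwarz inequality yield

$$
H(t)+\int_0^tD=\int_0^ty^{\mathrm T}d\le C\sqrt J\,\|d\|_2.\tag{8}
$$

Integrating (7) and then applying (8) gives

$$
2\underline aJ\le CQ\Big(H(t)+\int_0^tD+\sqrt J\,\|d\|_2\Big)\le CQ\sqrt J\,\|d\|_2 .
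$$

Hence $\sqrt J\le CQ\|d\|_2$, and (8) shows that $H(t)\le CQ\|d\|_2^2$. ∎

**Remark 7.** One has $P=1$ for identical vehicles, and also for arbitrary masses if $a_i$ is proportional to $1/m_i$. In general,

$$
P\le\exp\Big(\frac1{\underline m\,\underline a}\sum_{i<N}|\mu_{i+1}-\mu_i|\Big),
$$

so uniformly bounded variation of $m_ia_i$ gives linear scaling. The estimate of $J$ also bounds the $\mathcal H_\infty$ norm from $d$ to $(y,\Delta)$ by $CPN$.

## 4 Asymmetric position coupling

Lemma 4 already covers this case.

**Theorem 8 (APAV).** *Let $0<h_\Delta<1$ and suppose that (3) holds.*

*(i) For $d=0$, the equilibrium $y=\Delta=0$ is asymptotically stable for every $N$.*

*(ii) $H_\Delta(t)\le H_\Delta(0)+\dfrac{N^2}{4\underline r}\|d\|_2^2$. If (3) is strict, $N^2$ may be replaced by $1/(1-|\kappa|)$.*

**Proof.** (i) By Lemma 4, $\dot H_\Delta\le-\lambda|z|^2$. On a solution with $y\equiv0$, (1) gives $(1+h_\Delta)a_i\Delta_i=(1-h_\Delta)a_{i+1}\Delta_{i+1}$. Hence $\Delta_N,\dots,\Delta_1$ vanish in turn, and the invariance principle applies.

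(ii) Use $\lambda\ge\underline r/N^2$ or $\lambda\ge\underline r(1-|\kappa|)$ in Lemma 4. ∎

In the range (3), this implies (C3) for every $c>1$. The resulting bound on the unweighted energy is still exponential, since it passes through $\rho^{2N-2}H\le H_\Delta\le2H$.

Condition (3) also admits pairs with $h_\Delta>h_p$, such as $h_p=1/2$, $h_\Delta=3/4$. Part (i) therefore disproves [5, Conjecture 12], which predicts that long strings are unstable whenever $h_\Delta>h_p$.

## 5 Examples

The examples show why (C2) and (C3) had to be changed. The preceding proofs do not depend on them.

Suppose that a given string satisfies

$$
H_\Delta(t)\le H_\Delta(0)+\gamma\|d\|_2^2\tag{9}
$$

for all initial states, disturbances and times. Take $d$ constant on $[0,t]$ and zero afterwards, divide by $t$, and let $t\to0$. By Lemma 3,

$$
\sum_i\rho^{i-1}z_id_i-D\le\gamma|d|^2\qquad\text{for all }z,d\in\mathbb R^N.\tag{10}
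$$

**Proposition 9 (SPAV).** *Let $h_\Delta=0<h_p$.*

*(i) If $r_i\equiv r$ and $N\ge2$, then (9) forces $\gamma\ge N^2/(4\pi^2r)$. In particular, (C2) fails for identical vehicles.*

*(ii) Let $r_i=a_i=1$. There are a sequence $m_1,m_2,\dots$ satisfying Assumption 1 and a constant $c_0>0$ with the following property. For every sufficiently large $N$, some disturbance $d\ne0$ and some time $T$ give*

$$
H(0)=0,\qquad H(T)\ge c_0\Big(\frac N{\ln N}\Big)^2\|d\|_2^2 .
$$

**Proof.** (i) Take $y_i=\sin(\pi i/N)$ and $\nu=\pi^2r/N^2$. Since $y_0=y_N=0$,

$$
D=r\sum_{i<N}y_i(2y_i-y_{i-1}-y_{i+1})=r\Big(2-2\cos\frac\pi N\Big)|y|^2\le\nu|y|^2 .
$$

With $d=2\nu y$, (10) gives $\nu\le4\gamma\nu^2$.

(ii) See Appendix A. ∎

**Proposition 10 (APAV).**

*(i) If $2h_p/(1+h_p^2)<h_\Delta<1$, $r_i\equiv r$ and $N$ is sufficiently large, then (9) fails for every $\gamma$.*

*(ii) The string with $N=2$, $m_i=a_i=1$, $r_i=0.05$, $h_p=7$ and $h_\Delta=0.8$ satisfies the hypotheses of (C3) and is unstable.*

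**Proof.** (i) Here $|\kappa|>1$. Take $z_i=(\operatorname{sgn}\kappa)^i$ for $1\le i\le N$. Then $D/r=1+h_p-2(N-1)(|\kappa|-1)$, which is negative for large $N$. This contradicts (10) with $d=0$.

(ii) Put $\alpha=0.4s+1.8$ and $\beta=-0.3s+0.2$. The characteristic polynomial is

$$
(s^2+\alpha+\beta)(s^2+\alpha)-\alpha\beta=s^4+0.5s^3+3.96s^2+1.44s+3.24 .
$$

The first column of its Routh array is $1,\ 0.5,\ 1.08,\ -0.06,\ 3.24$. Hence two roots have positive real part. ∎

By (ii), placing a constant factor in front of $H_\Delta(0)$ would not repair (C3).

## 6 Summary and discussion

The corrected form of [5, Theorem 13] reads as follows.

**Theorem 11.** *Under Assumptions 1 and 2, the solutions of (1) satisfy these bounds for all $N$ and $t\ge0$.*

- *(SPSV): $H(t)\le H(0)+N^2\|d\|_2^2/(4\underline r)$.*
- *(SPAV): $\sqrt{H(t)}\le\sqrt{H(0)}+\sqrt{CPN}\,\|d\|_2$, and hence $H(t)\le2H(0)+2CPN\|d\|_2^2$. This is linear in $N$ if $m_ia_i$ has uniformly bounded variation. In the second inequality, $2H(0)$ cannot be replaced by $H(0)$, and $P$ cannot be deleted.*
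- *(APAV): $H_\Delta(t)\le H_\Delta(0)+N^2\|d\|_2^2/(4\underline r)$ if $0<h_\Delta<1$ and (3) holds. If $h_\Delta<1$ violates (3), some admissible strings satisfy no bound of the form (9).*

**Proof.** The bounds are Theorems 5, 6 and 8, together with Remark 7. The negative statements are Propositions 9 and 10. ∎

### 6.1 Comparison with the singular value argument

The analysis in [5] uses the spectrum of the path Laplacian, a splitting of $L^{\mathrm T}L$ for the damping matrix $L$, Toeplitz singular value asymptotics and interlacing. It treats APAV separately. Here the two identities (2) and (6) take the place of all these steps.

The failure of (C2) can be traced to inequality (13) of [5], which uses $y^{\mathrm T}Ly\ge\sigma_{\min}(L)|y|^2$. This is valid for symmetric positive definite $L$, but not for the SPAV matrix.

The order $\sigma_{\min}(L)\asymp1/N$ found in [5] for $h_p>0$ is correct, and it too has a short proof. Let $U$ be the upper shift matrix and $R=\operatorname{diag}(r_i)$. Then

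$$
Ly=-\big[(1+h_p)I-(1-h_p)U\big]Rw .
$$

By the triangle inequality, the singular values of the bracket lie between $2\min\{1,h_p\}$ and $2\max\{1,h_p\}$. Furthermore, $|w|\ge|y|/N$ by (4), while $y_i=i$ gives $|w|\le\sqrt3\,|y|/N$.

The energy balance, however, involves only the symmetric part of $L$. For constant gains its smallest eigenvalue has order $1/N^2$, by Lemma 4 and the proof of Proposition 9(i). This is why Theorem 6 needs the cross term $G$.

For (C3), [5] infers positive definiteness from positive row sums. That inference is justified when the off-diagonal entries are non-positive, which here means $h_ph_\Delta\le1$. The matrix in Proposition 10(ii) lacks this property.

### 6.2 Future directions

For SPAV strings started at equilibrium, with the parameter bounds of Proposition 9(ii), the worst ratio $H(t)/\|d\|_2^2$ lies between the orders $N^2/\ln^2N$ and $N^2$. Its exact order is not determined here. The case $h_\Delta\ge1$ is also not treated.

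## Appendix A. Proof of Proposition 9(ii)

Following the idea of [2], the masses are chosen to trap a slow oscillation away from both ends of the string. Write $h=h_p$ and $\mathrm j=\sqrt{-1}$. Implied constants depend only on $h$.

*The profile.* Let $k=h+3$, $\eta(x)=\tanh x$ and

$$
S(x)=\int_0^x\eta(s)\cos^2(ks)\,\mathrm ds,\qquad \phi(x)=e^{-S(x)}\cos kx,\qquad\psi(x)=e^{\mathrm jhx}\phi(x).
$$

Differentiating twice gives $\phi''=-(m+h^2)\phi$, where

$$
m(x)=k^2-h^2-2k\eta\sin2kx-\eta^2\cos^4kx+\eta'\cos^2kx\;\in\;[4h+2,\;8h+16].
$$

Consequently,

$$
\psi''-2\mathrm jh\psi'+m\psi=0.\tag{A.1}
$$

Since $S(x)=|x|/2+O(1)$, the function $\psi$ and its first three derivatives are $O(e^{-|x|/2})$. Also, $\psi(0)=1$.

*The masses.* Put $m_1=m(0)$. For each $n=1,2,4,8,\dots$ and $n<i\le2n$, set

$$
\omega=\frac{12\ln n}{n},\qquad\xi_i=\omega\Big(i-\frac{3n}2\Big),\qquad m_i=m(\xi_i).
$$

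Given a large $N$, fix the largest such $n$ with $2n+2\le N$. Then $\omega=O(\ln N/N)$.

*The trajectory.* Let $T=\omega^{-2}$ and $\theta(t)=\omega^4t^2e^{\mathrm j\omega t}$. On $[0,T]$,

$$
|\theta|\le1,\qquad\dot\theta=\mathrm j\omega\theta+O(\omega^2),\qquad\ddot\theta=-\omega^2\theta+O(\omega^3).
$$

Put $u_i=\theta\,\psi(\xi_i)$ for $n<i\le2n$, and $u_i=0$ otherwise. Then $y_i=\dot u_i$ and $\Delta_i=u_{i-1}-u_i$ form a complex solution of (1) on $[0,T]$ with zero initial state. Its input is $d_N=0$ and

$$
d_i=m_i\ddot u_i-(\delta^2u)_i-(\delta^2\dot u)_i+h(\dot u_{i+1}-\dot u_{i-1}),\qquad i<N,
$$

where $(\delta^2u)_i=u_{i-1}-2u_i+u_{i+1}$. Set $d=0$ after time $T$.

*The estimates.* For $n+2\le i\le2n-1$, Taylor's formula gives

$$
d_i=-\omega^2\theta\,\big(m\psi+\psi''-2\mathrm jh\psi'\big)(\xi_i)+O\big(\omega^3e^{-|\xi_i|/2}\big).
$$

The first term vanishes by (A.1).

The four components with $i\in\{n,n+1,2n,2n+1\}$ involve $\psi$ only at points with $|x|\ge6\ln n-2\omega$. They are therefore $O(n^{-3})=O(\omega^3)$. All remaining components vanish. Since $\sum_{n<i\le2n}e^{-|\xi_i|}=O(1/\omega)$,

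$$
\|d\|_2^2=O(T\omega^5)=O(\omega^3).
$$

On the other hand, $|\dot\theta(T)|\ge\omega$, and $|\psi|\ge1/2$ on a fixed neighbourhood of $0$. That neighbourhood contains at least a constant multiple of $1/\omega$ of the points $\xi_i$. Hence $\sum_im_i|y_i(T)|^2\ge c'\omega$ for some $c'>0$.

The real and imaginary parts of the trajectory are real solutions of (1) with zero initial state. One of them has $H(T)\ge c'\omega/4$, and its input has squared norm $O(\omega^3)$. For this solution, $H(T)/\|d\|_2^2$ is at least a constant multiple of $\omega^{-2}$, and thus of $(N/\ln N)^2$. ∎
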